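# Passive Fault-Tolerant Control of Torque-Limited Manipulators with Completely Failed Actuators: An Exact Condition for Order-Optimal Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passive fault-tolerant controllers for manipulators normally require every joint to keep some drive. This paper removes that requirement for rigid revolute arms whose failed joints remain free to turn. A set of failed joints is called compensable if every nonzero combination of their inertial torques is an indefinite quadratic form on the velocities that the other motors can impart. We construct one controller, using neither a model nor fault diagnosis, that drives the position errors of all $n$ joints exponentially to $O(1/U)$, where $U$ is the torque limit. The result is semiglobal. It requires a sufficiently large gain and torque limit, bounded loads and reference derivatives, piecewise Lipschitz faults, sensor errors of order $1/U$, and uniform compensability along the desired motion. No controller improves the order $1/U$ on a reference that the failed arm cannot follow exactly. Where compensability fails, some constant load forces an error of order at least $U^{-1/2}$. Finally, for almost every planar arm with $n\ge3$ and almost every spatial arm with $n\ge6$, the loss of any one motor other than the base motor is compensable at almost every configuration.

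## I. INTRODUCTION

Passive fault-tolerant control keeps a machine working with one fixed law, without finding out what has failed. Heydari Shahna and Mattila [1] proposed such a law for manipulators with $n$ degrees of freedom (DoF). Their actuator model combines loss of effectiveness, stuck torque and saturation. They exclude one case, the complete loss of a motor, which their Remark 1 regards as beyond the reach of control. Similar restrictions are usual. Zhou, Huang and Song [2] assume that all actuators remain functional, and Berger [3] allows total faults when enough redundant actuators survive. Ke, Cai and Quan [4] tolerate lost rotors passively, with a design specific to quadcopters. Established methods for an arm with an undriven joint use a model, the identity of that joint, and often a brake [5], [6].

A second line of work, going back to Kapitza's pendulum, shows that vibration can exert a mean torque on an undriven joint. Martínez, Cortés and Bullo [7] and Bullo and Lewis [8, Theorem 12.26] used this effect for approximate tracking, and Bressan and Rampazzo [9] used it for stabilization. Barbero-Liñán and Sigalotti [10] gave general sufficient conditions for tracking arbitrary curves. Our compensability condition is the first-order case of their cone condition, and related indefiniteness conditions govern local controllability [11]. Vela, Morgansen and Burdick [12] closed the loop once per period of oscillation. Chen and Goodwine [13] studied the controllability of horizontal planar arms with one undriven joint, where two-link arms and the base joint are already exceptional. These works assume a known model and a known set of actuators. Their tracking theorems do not determine the best accuracy under a torque limit.

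Oscillatory feedback can also work without a model, as in the extremum seeking scheme of Suttner [14] and the output tracking scheme of Wang, Tan and Pu [15]. To our knowledge, however, no earlier result gives tracking of all joint angles under unknown, permanent and complete motor failures. We borrow from [1] the idea of tuning online with the tracking error as a cost, but we tune a vibration instead of the gains. The rule for retaining a candidate is the sufficient-decrease test of direct search [16].

The contributions are as follows. (1) One model-free passive controller covers healthy operation, gradual degradation and complete failure. Under Assumption (1), and for a large enough gain and torque limit $U$, its position error converges exponentially to $O(1/U)$. (2) Lower bounds valid for every controller show that this order is optimal, and that compensability is necessary for it under arbitrary constant loads. (3) Compensability is verified for generic planar and spatial arms, including suitably spaced sets of about $n/3$ and $n/6$ dead motors, respectively.

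Section II gives the model and the condition. Section III presents the controller and its stability analysis. Section IV proves the lower bounds and identifies failures that can be compensated.

## II. Modeling the Faulty Arm and Stating the Problem

### A. N DoF Manipulator

Consider a fixed-base serial arm with $n$ revolute joints:

$$M(q)\ddot q=S(T)-C_m(q,\dot q)\dot q-f(\dot q)-G(q)-T_L .\tag{1}$$

The inertia matrix $M$ is positive definite. Both $M$ and the gravity torque $G$ are smooth and $2\pi$-periodic. The term $C_m\dot q$ is the Coriolis and centrifugal torque, and $T_L$ is an external load. Friction has the form $f(v)=Fv+f_0(v)$, where $F$ is constant, $f_0$ is Lipschitz and $|f_0|\le\bar f$. Norms are Euclidean, and $b_1,\dots,b_n$ is the standard basis.

With $v=\dot q$, $p=M(q)v$ and $W=M^{-1}$, Lagrange's equations turn (1) into

$$\dot p=\Gamma(q,v)+S(T)-f(v)-G(q)-T_L,\qquad \Gamma_j(q,v)=\tfrac12v^\top\frac{\partial M}{\partial q_j}v .\tag{2}$$

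### B. Fault Model and Torque Constraint

We use the actuator model of [1], writing $\Lambda$ for its matrix $I-\epsilon$:

$$T=\Lambda T_c+(I-\Lambda)T_{sat},\qquad \Lambda=\operatorname{diag}(\lambda_i),\quad 0\le\lambda_i(t)\le1 .\tag{3}$$

Here $T_c$ is the command and $T_{sat}$ is the stuck torque. The map $S$ clips each component to $[-U,U]$.

Unlike [1], we allow $\lambda_i=0$. Such a joint is called *dead*: it turns and is measured, but it ignores its command. We write $D(\Lambda)=\{i:\lambda_i=0\}$. A subscript $D$ selects the components in a set $D$.

### C. Compensable Failures

**Definition (1):** Let $\mathcal N_D(q)=\{v:(M(q)v)_D=0\}$. The set $D$ is *compensable at $q$* if, for every nonzero $\xi\in\mathbb R^D$, the quadratic form $v\mapsto\xi\cdot\Gamma_D(q,v)$ takes a positive value on $\mathcal N_D(q)$.

Replacing $\xi$ by $-\xi$ shows that each form then takes both signs. The space $\mathcal N_D(q)$ consists of the velocities that impulses at the other joints can produce from rest. The empty set is compensable, and so is every subset of a compensable set.

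Let $\mathcal G$ be the set of pairs $(q,\Lambda)$, with $q$ taken modulo $2\pi$, for which $D(\Lambda)$ is compensable at $q$.

A *candidate* is a pair $(y,z)\in[-1,1]^n\times[-1,1]^n$ that is either a *push* ($z=0$) or a *shake* ($y=0$). It is a *unit* candidate if $|y|+|z|=1$. For a unit vector $\eta$, define

$$J^\circ(y,z)=\eta^\top W(q)\Big[\Lambda y+\tfrac12\Gamma\big(q,W(q)\Lambda z\big)\Big].\tag{4}$$

Let $-\mu(q,\Lambda,\eta)$ be the minimum of $J^\circ$ over unit candidates.

**Lemma (1):** A pair $(q,\Lambda)$ lies in $\mathcal G$ if and only if $\mu(q,\Lambda,\eta)>0$ for every unit $\eta$. The set $\mathcal G$ is relatively open. For each compact $\mathcal K\subset\mathcal G$, there are $\delta\in(0,1]$ and $\mu_0>0$ such that $\mu(q,\Lambda,\eta)\ge\mu_0$ whenever $(q',\Lambda)\in\mathcal K$ and $|q-q'|\le\delta$.

**Proof:** As $\eta$ varies, $\xi=-W\eta$ takes every direction. If $\Lambda\xi\ne0$, some push has negative cost. Otherwise $\xi$ is supported on $D(\Lambda)$ and every push has zero cost. A shake then costs $-\frac12\xi\cdot\Gamma(q,W\Lambda z)$, and the range of $W\Lambda$ is $\mathcal N_{D(\Lambda)}(q)$. This proves the equivalence. The rest follows from the continuity of $\mu$ and compactness. ∎

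Let $r$ be the reference and $e=q-r$ the error. Fix a desired convergence rate $\kappa>0$. The *desired motion* is $\rho(t)=r(t)+\mathrm e^{-\kappa t}e(0)$.

**Assumption (1):** There are $R\ge1$ and a compact set $\mathcal K\subset\mathcal G$ such that:

1. $r$ is $C^2$, $T_L$ and $T_{sat}$ are measurable, and $|\dot r|$, $|\ddot r|$, $|T_L|$, $|T_{sat}|$, $|e(0)|$, $|\dot e(0)|$ are at most $R$.
2. $\Lambda$ is right-continuous, its jumps are at least $1/R$ apart, and it is $R$-Lipschitz between jumps.
3. $(\rho(t),\Lambda(t))\in\mathcal K$ for all $t\ge0$.

**Remark (1):** Item 3 holds if $\rho$ stays in a compact set on which a set $D$ is compensable, and the motors outside $D$ have effectiveness bounded away from zero. The motors in $D$ may then die abruptly, recover, or fade forever like $\mathrm e^{-\gamma_it}$ as in [1]. The reference need not be a possible motion of the failed arm.

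## III. Design of the Vibrational Fault-Tolerant Strategy

### A. Control Law

Time is divided into cycles $[t_k,t_{k+1})$, with $t_0=0$. At the start of cycle $k$, the controller reads one number:

$$\sigma_k=|s_k|,\qquad s_k=\dot e(t_k)+\kappa e(t_k)+d_k,\tag{5}$$

where $d_k$ is the sensor error. Given a gain $K$, it sets

$$a_k=\min\{K(1+\sigma_k),\sqrt U\},\qquad h_k=t_{k+1}-t_k=\frac{2\pi a_k}{U},\qquad \nu_k=a_k^2h_k .\tag{6}$$

It then applies a candidate $(y,z)$ for one cycle:

$$T_c(t)=a_k^2\,y+Uz\cos\frac{U(t-t_k)}{a_k}.\tag{7}$$

Every component of $T_c$ lies in $[-U,U]$. When $U\ge R$, the convex combination (3) does too, so $S(T)=T$.

### B. Cost-Based Tuning

The *score* of cycle $k$ is $J_k=(\sigma_{k+1}-\sigma_k)/\nu_k$. The cycle is *productive* if $J_k\le-1/K$. Candidates are selected as follows.

> **Algorithm 1**
>
> 1. Apply, for one cycle each, the pushes $y=b_i$, the shakes $z=b_i$, and the shakes $z=b_i+b_j$ with $i<j$. These are $N=n(n+3)/2$ probes.
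> 2. Find the unique vector $\hat g$ and symmetric matrix $\hat H$ for which $\hat g^\top y+z^\top\hat Hz$ reproduces their scores.
> 3. Choose a unit candidate that minimizes this function.
> 4. Repeat that candidate until one of its cycles is unproductive. Then return to step 1.

Step 3 only compares $-|\hat g|$ with the least eigenvalue of $\hat H$. The algorithm never sees which joint is in error.

### C. Stability Analysis

**Theorem (1):** There are constants $K_0$ and $C$, depending only on the arm, $\kappa$, $R$ and $\mathcal K$, with the following property. Suppose that Assumption (1) holds and that

$$K\ge K_0,\qquad U\ge K^8,\qquad |d_k|\le K^2/U .$$

Then the closed loop has a solution for all $t\ge0$, with bounded velocity, and

$$\big|e(t)-\mathrm e^{-\kappa t}e(0)\big|\le C\,\frac{\ln K}{K}\,\mathrm e^{-\kappa(t-\theta(t))}+C\,\frac{K^4}{U}.\tag{8}$$

Here $\theta(t)$ is the last jump time of $\Lambda$ up to $t$, or $0$ if there is none.

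In this subsection, $C$ and $O(\cdot)$ denote constants with the dependence just stated, and $K_0$ is enlarged finitely many times. A subscript $k$ on $q$, $v$, $p$, $W$, $\Lambda$ or $x$ means evaluation at $t_k$.

Put $x=q-\rho$. Then $x(0)=0$ and $\dot x+\kappa x=\dot e+\kappa e$. Call cycle $k$ *regular* if $\Lambda$ has no jump in $(t_k,t_{k+1}]$.

**Lemma (2):** Suppose $|x_k|\le\delta$ and $\sigma_k\le K^{3/2}$. Then $a_k=K(1+\sigma_k)$ and $a_kh_k\le1/K$. Throughout the cycle,

$$|v|\le Ca_k,\qquad |q-q_k|+|x-x_k|\le Ca_kh_k,\tag{9}$$

and $\sigma_{k+1}\le Ca_k$. If the cycle is regular, then also

$$x_{k+1}=(1-\kappa h_k)x_k+h_k\big(s_k+O(\nu_k)\big),\tag{10}$$

$$\frac{s_{k+1}-s_k}{\nu_k}=W_k\Big[\Lambda_ky+\tfrac12\Gamma(q_k,W_k\Lambda_kz)\Big]+O(1/K).\tag{11}$$

**Proof:** Write $a,h,\nu$ for $a_k,h_k,\nu_k$. We have $K(1+\sigma_k)\le2K^{5/2}\le\sqrt U$, so $a=K(1+\sigma_k)$ and $ah\le8\pi K^{-3}\le1/K$. By (5),

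$$|v_k|\le C(1+\sigma_k)=Ca/K .$$

The integral of $|T_c|$ over the cycle is $O(a)$. Hence (2) gives

$$|p(t)|\le C'a+C\int_{t_k}^t(1+|p|^2).$$

While $|p|\le(C'+1)a$, the last term is $O(a^2h)=O(a/K)$, which is less than $a$. The bound $|p|\le(C'+1)a$ therefore persists. This proves (9) and $\sigma_{k+1}\le Ca$.

Now let the cycle be regular, and put $\varphi=U(t-t_k)/a\in[0,2\pi]$. Replacing $\Lambda(t)$ by $\Lambda_k$ changes the integral of $\Lambda T_c$ by $O(ah)$. Thus $p=p_k+a\Lambda_kz\sin\varphi+O(\nu)$. Since $W(q)-W_k=O(ah)$,

$$v=v_k+aW_k\Lambda_kz\sin\varphi+O(\nu).\tag{12}$$

The sine has mean zero, $\ddot\rho$ is bounded, and the sensor errors are at most $K^2/U\le\nu/K$. Integrating (12) gives (10).

Next, (12) implies $v=a[W_k\Lambda_kz\sin\varphi+O(1/K)]$. Therefore

$$\Gamma(q,v)=a^2\big[\Gamma(q_k,W_k\Lambda_kz)\sin^2\varphi+O(1/K)\big].$$

Friction, gravity, load and stuck torque are $O(a)$, which is $O(a^2/K)$ because $a\ge K$. For the same reason, $ah\le\nu/K$. Integrating (2) over the cycle yields

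$$p_{k+1}-p_k=\nu\Big[\Lambda_ky+\tfrac12\Gamma(q_k,W_k\Lambda_kz)+O(1/K)\Big].$$

In particular, $p_{k+1}=O(a/K)$. In the identity

$$v_{k+1}-v_k=W_k(p_{k+1}-p_k)+(W_{k+1}-W_k)p_{k+1},$$

the last term is thus $O(\nu/K)$. The changes in $\dot\rho$, $\kappa x$ and the sensor error are also $O(\nu/K)$. This proves (11). ∎

By (11), there is a constant $B\ge1$ such that $|s_{k+1}-s_k|\le B\nu_k$ in these regular cycles.

To show that productive cycles outweigh the probes, we group cycles into blocks. Given $\beta>0$, the *block* starting at $k$ consists of cycles $k,\dots,k'-1$. It is *complete* as soon as $\sum_{i=k}^{k'-1}\nu_i\ge\beta\sigma_k$. It is *interrupted* at an earlier index $k'$ if cycle $k'$ is not regular or $|x_{k'}|>\delta$.

**Lemma (3):** There are constants $\beta\in(0,1)$ and $C_*$ with the following property. Put $\sigma_*=C_*K^4/U$, and suppose $\sigma:=\sigma_k\in[\sigma_*,K^{3/2}/2]$. Then $\sigma/2\le\sigma_i\le2\sigma$ for $k\le i\le k'$, and

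$$\sum_{i=k}^{k'-1}h_i(1+\sigma_i)\le\frac{4\beta\sigma}{K^2(1+\sigma)}.\tag{13}$$

If the block is complete, then $\sigma_{k'}\le\big(1-\frac{\beta}{2K}\big)\sigma$.

**Proof:** Take $\beta\le1/(4B)$, to be fixed below. Put

$$\bar\nu=\frac{2\pi K^3(1+2\sigma)^3}{U},\qquad C_*=\frac{108\pi(2N+1)(B+1)}{\beta}.$$

We first check that

$$(2N+1)(B+1)\bar\nu\le\frac{\beta\sigma}{2K}.\tag{14}$$

For $\sigma\le1$, the ratio of the left side to the right is at most $\sigma_*/\sigma\le1$. For $\sigma\ge1$, it is at most $C_*K^4\sigma^2/U\le C_*/K\le1$.

In particular, $\bar\nu\le\beta\sigma$. Induction along the block now gives

$$\nu_i\le\bar\nu,\qquad \sum\nu_i\le2\beta\sigma,\qquad |s_i-s_k|\le2B\beta\sigma\le\sigma/2 .$$

Since $h_i(1+\sigma_i)=\nu_i/(K^2(1+\sigma_i))$, inequality (13) follows. It implies $\sum a_ih_i\le4/K$. By (9), $q$ and $\Lambda$ change by $O(1/K)$ during the block.

Let $J^\circ$ be the function (4) at $(q_k,\Lambda_k)$, with $\eta=s_k/\sigma$. On the ball $|s-s_k|\le2B\beta\sigma$, the gradient of $|s|$ is within $4B\beta$ of $\eta$. The mean value theorem and (11) show that each cycle of the block satisfies

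$$J_i=J^\circ(y_i,z_i)+O(\beta+1/K),\tag{15}$$

where $(y_i,z_i)$ is its candidate and the implied constant does not depend on $\beta$.

Suppose a whole round of probes lies in the block. The function $J^\circ$ is a linear form in $y$ plus a quadratic form in $z$. So the function fitted in step 2 differs from it by $O(\beta+1/K)$ on all candidates. By Lemma (1) and (15), the candidate chosen in step 3 scores at most $-\mu_0+O(\beta+1/K)$ in every remaining cycle of the block. Fix $\beta$ small, and then $K_0$ large, so that this is at most $-\mu_0/2\le-1/K$. That candidate is then kept until the block ends.

Consequently, a block has at most $2N+1$ unproductive cycles. They can come only from the rest of a round already in progress, the last cycle of one run of step 4, and one whole round. For a complete block, (14) gives

$$\sigma_{k'}-\sigma=\sum J_i\nu_i\le-\frac{\beta\sigma}{K}+(2N+1)(B+1)\bar\nu\le-\frac{\beta\sigma}{2K}.\qquad∎$$

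**Proof of Theorem (1):** Let $m$ be the first index with $|x_m|>\delta$, or $m=\infty$ if there is none. We consider the cycles before $m$, and take $K_0$ so large that $4\sigma_*\le1$.

*Step 1: between jumps.* Consider a maximal sequence of regular cycles whose initial value of $\sigma$ is at most $K^{3/2}/2$. Divide it into successive blocks until $\sigma<\sigma_*$ at a block boundary, or until the sequence ends. Call this part, which may be empty, the *reaching phase*. By Lemma (3), $\sigma$ stays below twice its initial value there.

For a complete block leading from $\sigma$ to $\sigma'$, we have $\beta\sigma\le2K(\sigma-\sigma')$. The sum in (13) is therefore at most

$$\frac8K\,\frac{\sigma-\sigma'}{1+\sigma}\le\frac8K\ln\frac{1+\sigma}{1+\sigma'} .$$

These bounds telescope, and an interrupted block adds at most $4/K^2$. Hence

$$\sum_{\text{reaching phase}}h_i(1+\sigma_i)\le C\,\frac{\ln K}{K}.\tag{16}$$

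This also bounds the duration of the phase.

Once $\sigma$ is below $\sigma_*$, it stays at most $4\sigma_*$ through the end of the sequence. Indeed, by (14), one cycle starting below $\sigma_*$ ends at most at $2\sigma_*$. A block starting in $[\sigma_*,2\sigma_*]$ stays at most at $4\sigma_*$ and, if complete, ends lower than it began. Call the cycles after the reaching phase *settled*.

*Step 2: jumps.* Since $\sigma_0\le C$, Step 1 shows that the cycle containing the first jump starts with $\sigma\le C$. By Lemma (2), it ends with $\sigma\le CK\le K^{3/2}/2$, so Step 1 applies again.

A reaching phase and its two adjacent cycles last $O(\ln K/K)$, which is less than $1/R$. The phase therefore finishes before the next jump cycle, and that cycle starts with $\sigma\le4\sigma_*\le1$. By induction, Step 1 applies after every jump, and $\sigma_k\le CK$ throughout.

*Step 3: position.* By (9) and (10),

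$$|x_{k+1}|\le\mathrm e^{-\kappa h_k}|x_k|+C\omega_k,\qquad
\omega_k=\begin{cases}h_kK^4/U&\text{in a settled cycle},\\ h_k(1+\sigma_k)&\text{in a reaching phase},\\ 1/K&\text{in a jump cycle}.\end{cases}$$

The middle case uses $\nu_k\le a_k/K=1+\sigma_k$.

Let $\theta_0=0$, and let $\theta_1,\theta_2,\dots$ be the jump times. The unsettled cycles associated with $\theta_j$ lie within time $1$ of it. By (16), their values $\omega_k$ sum to $O(\ln K/K)$. Iterating from $x_0=0$ gives, for $k\le m$,

$$|x_k|\le C\frac{K^4}{U}+C\frac{\ln K}{K}\sum_{\theta_j\le t_k}\mathrm e^{-\kappa(t_k-\theta_j)} .$$

The jumps are separated, so the sum is at most $C\mathrm e^{-\kappa(t_k-\theta(t_k))}$. For large $K_0$, the right side is less than $\delta$. Hence $m=\infty$, and (8) holds at every $t_k$. Moreover, $h_k\ge2\pi K/U$, so $t_k\to\infty$.

Within a cycle, (9) adds at most $Ca_kh_k$. If $\sigma_k\le1$, this is $O(K^2/U)$. Otherwise $t_k$ lies in a reaching phase or at its end. Then $t-\theta(t)\le1$, and the addition is $O(1/K)$. Both cases are absorbed in (8). Finally, (9) gives $|v|\le CK^2$. ∎

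**Remark (2):** For fixed $K$, the error converges at the prescribed rate $\kappa$ to a ball of radius $O(1/U)$. Each jump restarts a transient of size $O(\ln K/K)$. If no bound on $K_0$ is available, the choice $K=\ln U$ gives the radius $O(\ln^4U/U)$ for all sufficiently large $U$.

## IV. Optimality and Mechanical Validity

### A. Limits for Every Controller

In this subsection, a nonempty set $D$ is dead, $T_L$ and $T_{sat}$ are constant, and $U\ge\max\{1,|T_{sat}|\}$. The initial state is arbitrary. The other joints receive arbitrary measurable torques in $[-U,U]$, which may be chosen with knowledge of the model, the fault and the future.

Write $\ell(q)=(G(q)+T_L-T_{sat})_D$ for the load on the dead joints. They obey

$$\dot p_D=\Gamma_D(q,v)-f_D(v)-\ell(q).\tag{17}$$

**Theorem (2):** Let $\varepsilon$ be the maximum of $|e|$ over a time window of length $1$. In each statement, $c>0$ is independent of $U$, the torques and the initial state. For a constant reference, it is also independent of the window.

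(a) If $r\in C^2$ is not a solution of (17) on the window, then $\varepsilon\ge c/U$.

(b) Let $r\equiv q^*$. Suppose a unit vector $\xi$ satisfies $\xi\cdot\Gamma_D(q^*,v)\le0$ on $\mathcal N_D(q^*)$, and $\xi\cdot\ell(q^*)>\bar f$. Then $\varepsilon\ge cU^{-1/2}$.

(c) If the form in (b) is negative definite on $\mathcal N_D(q^*)$, then $\varepsilon\ge c$.

(d) If $r\equiv q^*$, $1\in D$ and $|\ell_1(q^*)|>\bar f$, then $\limsup_{t\to\infty}|e(t)|\ge c$.

**Proof:** We may assume that $\varepsilon$ is smaller than a constant independent of $U$. Let $w=\chi^2$, where $\chi$ is smooth and supported inside the window, and $\int w=1$. Put $E=\int w|\dot e|^2$. The Cauchy–Schwarz inequality gives $\int(w+|\dot w|)|\dot e|\le C\sqrt E$.

By (1), $|\ddot e|\le C(U+|\dot e|^2)$. Integration by parts, as in Caccioppoli's inequality, gives

$$E=\tfrac12\int\ddot w\,|e|^2-\int w\,e\cdot\ddot e\le C\varepsilon^2+C\varepsilon(U+E).$$

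Since $\varepsilon$ is small,

$$E\le C\varepsilon U.\tag{18}$$

(a) The residual

$$\varrho=\frac{d}{dt}\big(M(r)\dot r\big)_D-\Gamma_D(r,\dot r)+f_D(\dot r)+\ell(r)$$

is continuous and not identically zero. Choose $w$ with $\int w\varrho\ne0$. Subtract (17), multiply by $w$, and integrate the derivative by parts. The differences in momentum, friction and load are $O(\varepsilon+|\dot e|)$. The difference in $\Gamma$ is $O(\varepsilon+|\dot e|+|\dot e|^2)$. Hence

$$0<\Big|\int w\varrho\,\Big|\le C(\varepsilon+\sqrt E+E).\tag{19}$$

With (18), this bounds $\varepsilon U$ from below.

(b), (c) We have $\xi\cdot\Gamma_D(q^*,v)+c_0|v|^2\le0$ on $\mathcal N_D(q^*)$, with $c_0=0$ in (b) and $c_0>0$ in (c).

Every $v$ differs from its orthogonal projection onto $\mathcal N_D(q^*)$ by a linear function of $(M(q^*)v)_D$. Expanding the quadratic form therefore gives a constant matrix $A$ such that, for all $v$,

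$$\xi\cdot\Gamma_D(q^*,v)\le-c_0|v|^2+(M(q^*)v)_D^\top Av .$$

Put $\gamma=\xi\cdot\ell(q^*)-\bar f>0$. Since $|q-q^*|\le\varepsilon$ and $v=\dot e$, equation (17) implies

$$\gamma+c_0|v|^2\le-\xi\cdot\dot p_D-\xi\cdot(F\dot e)_D+p_D^\top A\dot e+C\varepsilon(1+|v|^2).\tag{20}$$

We integrate (20) against $w$. Using $p=M(q^*)\dot e+O(\varepsilon|v|)$, we find

$$\int w\dot p=-\int\dot w\,p=\int\ddot w\,M(q^*)e+O(\varepsilon\sqrt E)=O\big(\varepsilon(1+E)\big).$$

Likewise, $\int wF\dot e=-\int\dot wFe=O(\varepsilon)$. Equation (17) contains no control, so $|\dot p_D|\le C(1+|v|^2)$ independently of $U$. Therefore

$$\int w\,p_D^\top A\dot e=-\int(\dot w\,p_D+w\dot p_D)^\top Ae=O\big(\varepsilon(1+E)\big).$$

Altogether,

$$\gamma+c_0E\le C\varepsilon(1+E).$$

If $c_0>0$, this gives $\varepsilon\ge\min\{\gamma,c_0\}/C$. If $c_0=0$, inserting (18) gives $\gamma\le C\varepsilon+C\varepsilon^2U$, which proves (b).

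(d) The inertia matrix does not depend on $q_1$, so $\Gamma_1=0$. Suppose $|e|$ eventually stays below a sufficiently small constant. By (17), the derivative of $p_1+(Fe)_1$ then has a fixed sign and is bounded away from zero. Hence $|v(t)|\to\infty$, contradicting (18) on late windows. ∎

**Corollary (1):** Let $r\equiv q^*$, let $D$ be dead, and let the other motors be healthy. The following are equivalent as $U\to\infty$.

1. $D$ is compensable at $q^*$.
2. For every constant load, Algorithm 1 with exact measurements and a sufficiently large fixed $K$ achieves $\limsup_{t\to\infty}|e|=O(1/U)$ from all initial states near $(q^*,0)$.
3. For every constant load, some choice of torques and initial states achieves $\limsup_{t\to\infty}|e|=o(U^{-1/2})$.

**Proof:** Since $\mathcal G$ is open, Theorem (1) shows that 1 implies 2. Clearly 2 implies 3. If 1 fails, Definition (1) supplies a unit $\xi$ whose form is nonpositive. A large load in the direction $\xi$ then contradicts 3, by Theorem (2)(b). ∎

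**Remark (3):** By (19), the position and velocity errors cannot both tend to zero on an infeasible reference. The restriction of Theorem (1) to position errors is therefore unavoidable.

**Remark (4):** The exponent $1/2$ in Theorem (2)(b) is sharp. Take a frictionless two-link planar arm with $M_{22}=I_2$, $M_{12}=I_2+\alpha\cos q_2$, $\alpha\ne0$, and $D=\{2\}$. Then

$$\Gamma_2=\frac{\alpha^2}{2I_2}v_1^2\sin2q_2-\frac{\alpha}{I_2}v_1p_2\sin q_2 .$$

Let $\sin2q_2^*=0$, and prescribe $q_1=q_1^*+\varepsilon\sin\varphi$ with $\varphi=\varepsilon^{-3/2}t$. Put $P=\varepsilon^{1/2}p_2$. By (17), the period map in the variables $(q_2,P)$ is smooth in $\varepsilon$ and equals

$$(q_2,P)\mapsto(q_2,P)+2\pi\varepsilon\Big(\frac P{I_2},\ \frac{\alpha^2}{4I_2}\sin2q_2\Big)+O(\varepsilon^2).$$

The displayed vector field has a nondegenerate zero at $(q_2^*,0)$. The implicit function theorem gives a periodic motion with error $O(\varepsilon)$ under any fixed load. It needs a torque of size $O(\varepsilon^{-2})$ at joint 1.

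### B. Motors That May Fail

An arm is described by its joint axes and link inertias in the zero configuration. It is *planar* if the axes are parallel. "Almost every" refers to Lebesgue measure on these parameters, within the planar or the spatial class.

**Theorem (3):**

(a) Suppose joints $1,\dots,j$ can give link $j$ every translational velocity perpendicular to axis $j$. Suppose also that the combined center of mass of links $j,\dots,n$ is off that axis. Then $\{j\}$ is compensable at this configuration.

(b) Let $\Delta=3$ for planar arms and $\Delta=6$ for spatial arms. Let $D\subset\{2,\dots,n-1\}$ have elements at least $\Delta$ apart. For almost every arm, $D$ is compensable on an open set of configurations of full measure.

(c) For almost every planar arm with $n\ge3$, and almost every spatial arm with $n\ge6$, each single joint $j\ge2$ is compensable on an open set of configurations of full measure.

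(d) A nonempty set $D$ is nowhere compensable if $1\in D$ or if at most one motor survives.

**Proof:** Let $u_j$ be the unit direction of axis $j$, and let $P_j$ be a point of that axis fixed in link $j$. Let $\Phi_j$ be the total linear momentum of links $j,\dots,n$, and let $L_j$ be their angular momentum about $P_j$. Then $p_j=u_j\cdot L_j$.

Consider the motion through $(q,v)$ with no gravity, friction or applied torque. Along it, $\dot p_j=\Gamma_j$. Also, $\dot L_j$ equals $\Phi_j\times\dot P_j$ plus a joint reaction moment perpendicular to $u_j$. Hence

$$\Gamma_j=\dot u_j\cdot L_j+u_j\cdot(\Phi_j\times\dot P_j).\tag{21}$$

Each of $\dot u_j$, $\dot P_j$, $L_j$ and $\Phi_j$ is linear in $v$.

(a) Set $v_i=0$ for $i>j$. Links $j,\dots,n$ then move as one body of mass $m$. Let $c\ne0$ be the perpendicular offset of its center of mass from axis $j$. Give the body a translation $w\perp u_j$ and a rotation rate $\omega$ about that axis. Then

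$$\Phi_j=m(w+\omega\,u_j\times c),\qquad p_j=M_{jj}\,\omega+m(u_j\times c)\cdot w .$$

Choose $\omega$ so that $p_j=0$. Equation (21) gives

$$\Gamma_j=\frac{m^2}{M_{jj}}\,(c\cdot w)\,\big((u_j\times c)\cdot w\big).\tag{22}$$

This takes both signs, at $w=c\pm u_j\times c$.

(b) Assume $D\ne\emptyset$, and let $j^*=\max D$. We impose three conditions, show that they imply compensability, and then show that they are generic.

*First condition.* For each $j\in D\setminus\{j^*\}$, the twists (rigid-body velocities) of joints $j+1,\dots,j+\Delta$ are linearly independent.

These twists then span all planar or spatial twists. So there is a unique velocity $\zeta^j$, supported on $\{j,\dots,j+\Delta\}$ and with $j$th entry $1$, that leaves link $j+\Delta$ at rest. It moves only links $j,\dots,j+\Delta-1$. Put $\zeta^{j^*}=b_{j^*}$. Every $\zeta^j$ leaves all dead axes at rest, and $p_i(\zeta^j)=0$ for $i\in D$ with $i>j$.

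*Second condition.* For each $j\in D$, $p_j(\zeta^j)\ne0$.

The matrix $(p_i(\zeta^j))_{i,j\in D}$ is then triangular and invertible. For every $v$, adding a unique combination of the $\zeta^j$ produces a vector $\Pi v\in\mathcal N_D(q)$. It moves the dead axes exactly as $v$ does. In particular, $v^\circ=\Pi b_n$ leaves them all at rest.

*Third condition.* For each $j\in D$,

$$\psi_j:=\dot u_j(b_{j-1})\cdot L_j(v^\circ)+u_j\cdot\big(\Phi_j(v^\circ)\times\dot P_j(b_{j-1})\big)\ne0 .$$

Given $\xi\ne0$, let $j$ be the largest index with $\xi_j\ne0$. The velocity $v^\circ+\tau\Pi b_{j-1}$ lies in $\mathcal N_D(q)$ and leaves the dead axes $i<j$ at rest. By (21),

$$\xi\cdot\Gamma_D(q,v^\circ+\tau\Pi b_{j-1})=\tau\,\xi_j\psi_j+O(\tau^2).$$

This takes both signs, so $D$ is compensable.

*Genericity.* Regard the current positions of the axes and the current link inertias as a point of a connected analytic manifold. Each condition says that a ratio of analytic functions is nonzero. It suffices to show that none vanishes identically, since its zero set then has measure zero. The first condition holds for suitable axes, because rotations span all twists.

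For the other two, continuity allows us to test limiting inertias at which the relevant denominators are nonzero. Give each link in $D$ zero mass and unit isotropic rotational inertia. Let link $n$ be a unit point mass at a point $X$ of axis $j^*$. Give the other links no inertia. Then $p_j(\zeta^j)=1$ for all $j\in D$, which settles the second condition.

With these inertias, no $\zeta^j$ moves the point mass. Hence

$$\Phi_j(v^\circ)=Y:=u_n\times(X-P_n)\qquad\text{for all }j\in D .$$

Fix $j\in D$. By triangularity, $\psi_j$ involves only the $\zeta^i$ with $i\ge j$. These do not depend on axes $j-1$ and $n$, so we may choose those two axes freely. Choose axis $n$ so that $Y$ has a nonzero component $Y_\perp$ perpendicular to $u_j$. Choose $u_{j-1}=u_j$ and $P_j-P_{j-1}=Y_\perp$. Then $\dot u_j(b_{j-1})=0$, and

$$\psi_j=u_j\cdot\big(Y\times(u_j\times Y_\perp)\big)=|Y_\perp|^2\ne0 .$$

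These choices are available in both classes of arms, so the exceptional parameters have measure zero.

Turning the joints through a fixed $q$ is a diffeomorphism of the parameter manifold. Thus, for each $q$, almost every arm is compensable at $q$. By Fubini's theorem, almost every arm is compensable at almost every $q$. Openness follows from Lemma (1).

(c) For $2\le j\le n-1$, apply (b). For $j=n\ge\Delta$, the joint twists generically span all twists, and the last center of mass is generically off its axis. Apply (a) and the same Fubini argument.

(d) We have $\Gamma_1=0$, and a quadratic form on a space of dimension at most one cannot take both signs. ∎

**Remark (5):** For a planar arm, the first hypothesis of (a) holds whenever the first $j$ joints are not collinear, whatever the masses. Part (b) allows $\lceil(n-2)/\Delta\rceil$ simultaneous failures. By (d), the two-link arm simulated in [1] has no compensable failure, although a generic three-link arm does.

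Table I collects the resulting accuracy limits.

**TABLE I.** Best steady position error at a set point under an adverse constant load.

| Dead set | Error as $U\to\infty$ | Source |
|---|---|---|
| Nonempty and compensable | $\Theta(1/U)$, attained without model or diagnosis | Theorems (1), (2)(a) |
| Not compensable | At least $cU^{-1/2}$, attained in an example | Theorem (2)(b), Remark (4) |
| Some combination of the forms is definite | At least $c$ | Theorem (2)(c) |
| Contains the base joint | At least $c$ | Theorem (2)(d) |

**Remark (6):** The results are asymptotic in $U$, the threshold $K^8$ is not optimized, and no simulation or experiment is claimed. The controller vibrates even a healthy arm, and the model omits link flexibility and motor bandwidth.

A leading-order estimate from (22) indicates the scale. Suppose a sinusoidal pivot motion at $45^\circ$ holds a dead link horizontal against gravity $g$. Its amplitude times its peak acceleration must be about $4gL$, where $L=M_{jj}/(m|c|)$. For $L=0.1$ m and an amplitude of 1 cm, the acceleration is about $40g$. Lightly loaded joints are therefore the natural application.

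## V. CONCLUSIONS

The complete loss of a motor need not end passive fault-tolerant tracking. Under Assumption (1), and for a sufficiently large gain and torque limit, one model-free law keeps every joint of a rigid revolute arm within $O(1/U)$ of its reference after an exponential transient. When the failed arm cannot follow the reference exactly, neither diagnosis nor a perfect model improves this order. At a set point, the order is attainable under all constant loads exactly when the dead set is compensable. Open questions include motions that cross non-compensable configurations, and the exact exponent in the semidefinite cases not settled here.
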